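# Randomized Piecewise Linear Transformation – How Many Density Evaluations Does Uncertainty Propagation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise Linear Transformation (PLT) propagates an input density through a neural network (NN) by evaluating the density on a grid and pushing the interpolant forward. For densities of smoothness $s$ on the $m$-dimensional cube, $N$ evaluations yield an error of order $N^{-s/m}$. We determine how far this can be improved in $L^1$ and Hellinger distance, for densities bounded away from zero, when cost is the number of density evaluations. Deterministic methods cannot improve the order for any non-constant ReLU NN. Randomized methods can, by an amount that depends on how much the NN forgets about its input. For $s>m/2$ and every NN, we express the optimal error through the conditional probabilities of grid cells given the output. This holds up to constants, a factor $\log N$ in the cost, and an additive term $N^{-s/m-1/2}$. For ReLU NNs with $n<m$ outputs and at most $R$ linear regions, and for $s\neq n/2$, the worst-case optimal error has order

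$$N^{-s/m}\min\{1,\,R/N^{1-n/m}\}^{\min\{1/2,\,s/n\}}.$$

For fixed depth $L$ and width $W\ge 2m$, the same formula holds with $W^{L(m-n)}$ in place of $R$. A randomized version of PLT attains these bounds.

## Introduction

When the input of a neural network (NN) is uncertain, its prediction is a probability distribution (PD). Krapf et al. (2024) introduced Piecewise Linear Transformation (PLT) to compute this PD without parametric assumptions. PLT evaluates the input probability density function (PDF) on a fine grid and pushes the resulting interpolant through the linear regions of the NN. With $m$ uncertain inputs and $N$ grid points, their interpolation estimate gives an error of order $N^{-s/m}$ for PDFs with $s$ derivatives. Their implementation uses piecewise constants, which corresponds to $s=1$.

This analysis bounds the output error by the input error. However, a NN typically maps many inputs to the same output, so errors made in different grid cells can cancel. This leads to our research question:

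*How accurately can any method propagate a PDF through a given NN from $N$ evaluations of the PDF, and which property of the NN decides this?*

Our main idea is to measure what the output reveals about the grid cell containing the input. If it reveals little, independent random errors in the cells average out. Conversely, random perturbations hidden in unvisited cells average out by the same amount and no more. We make three contributions:

- First, for $s>m/2$ we characterize the optimal error of each individual NN, up to a factor $\log N$ in the cost and an additive term $N^{-s/m-1/2}$ (Theorems 1 and 2). The constants do not depend on the NN, which may have any architecture and activation functions.
- Second, for ReLU NNs with $n<m$ outputs and $s\neq n/2$, we find the worst-case optimal error up to constants. We give it in terms of the number $R$ of linear regions, and in terms of the width at fixed depth (Theorem 3). Randomization improves the worst-case order exactly when $R=o(N^{1-n/m})$.
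- Third, we attain these bounds with a randomized PLT. For Lipschitz PDFs and a fixed non-constant ReLU NN with one output, it improves the error from $N^{-1/m}$ to $N^{-1/2-1/(2m)}$. The first rate is optimal among deterministic methods, and the second among all methods (Theorem 4).

## Related Work

The relevant literature falls into two groups: propagation methods and complexity bounds.

Within the first group, Gast and Roth (2018) propagate Gaussian approximations, and Thompson and McCrory (2026) derive exact output moments for one hidden layer. Kofnov et al. (2025) compute the exact output distribution function of a ReLU NN for piecewise polynomial PDFs and obtain convergent enclosures more generally. L'Ecuyer, Puchhammer, and Ben Abdellah (2019) and Gilbert, Kuo, and Sloan (2021) estimate output PDFs by conditioning and quasi-Monte Carlo. These works analyze particular methods and do not determine the best accuracy obtainable from evaluations of the input PDF.

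The second group begins with Bakhvalov (1959), who found the optimal randomized error $N^{-s/m-1/2}$ for a single integral (cf. Novak 1988). The closest work to ours is that of Heinrich and Sindambiwe (1999) on parametric integration, which in our language is propagation through the projection onto $n$ coordinates. They obtained the optimal exponent $\min\{(s+(m-n)/2)/m,\ s/n\}$ with a multilevel method. Heinrich (2023) treats Sobolev classes and $L^q$ errors. The case $R=1$ of Theorem 3, and hence the exponent in Theorem 4, is essentially theirs.

These complexity bounds concern one linear map with parallel, congruent fibers. The fibers of a NN have irregular shapes and varying dimensions, and they join distant regions. To our knowledge, both the characterization for arbitrary maps and the sharp dependence on network size are new. We borrow the multilevel decomposition from Heinrich and Sindambiwe, random signs from Bakhvalov, and the random reweighting of corrections from Rhee and Glynn (2015). Conditioning on the linear region, as in Lemma 4, also appears in the information decomposition of Mylius-Kroken et al. (2026).

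## Uncertainty Propagation via Randomized Piecewise Linear Transformation

We first define the optimal error and the quantity that governs it. Then we present the method.

Let $D=[0,1]^m$ with Lebesgue measure $\lambda$, let $s>0$, and put $k=\lfloor s\rfloor$. The side length of a cube $Q$ is $h_Q$. Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $m$ and $s$.

**Definition 1 (Smooth PDFs).** *For continuous $u:D\to\mathbb R$, let*

$$[u]_s=\sup_Q\ h_Q^{-s}\inf_g\ \sup_Q|u-g|,$$

*where $Q\subset D$ ranges over axis-parallel cubes and $g$ over polynomials of degree at most $k$. Let $\mathcal P$ be the convex set of continuous PDFs $p$ on $D$ with $\frac12\le p\le\frac32$ and $[p]_s\le1$.*

By Taylor's theorem, $[u]_s$ is at most a constant times the usual $C^s$ norm. For $s=1$, the Lipschitz norm suffices.

Let $f:D\to\mathbb R^n$ be a Borel map, for instance a NN. The output PD need not have a Lebesgue density, so we use the reference measure $\nu=f_*\lambda$. For bounded $u$, let $Tu$ be the density of $f_*(u\lambda)$ with respect to $\nu$. If $X$ is uniform on $D$, then

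$$Tu(y)=\mathbb E[u(X)\mid f(X)=y].$$

In particular, $T$ is linear and positive, and $T1=1$. We fix $q\in\{1,2\}$ and write $\|\cdot\|_q$ for the norm of $L^q(\nu)$. All results hold for both values of $q$.

**Definition 2 (Optimal error).** *A method knows $f$, may use randomness, evaluates $p$ at adaptively chosen points, and returns some $g\in L^q(\nu)$. Its cost is the expected number of evaluations, and its error is $\mathbb E\|g-Tp\|_q$, both maximized over $p\in\mathcal P$. For $N\ge1$, let $e_N(f)$ be the infimum of the errors of methods of cost at most $N$. Define $e_N^{\det}(f)$ likewise for deterministic methods.*

This covers sample-based methods too, since rejection sampling draws from $p$ with $3/2$ evaluations on average.

Up to absolute constants, $q=1$ gives the optimal $L^1$ (total variation) error for the output PD, and $q=2$ gives the optimal Hellinger error. To see this, note that $\frac12\le Tp\le\frac32$. If a method returns a PD, take the density of its $\nu$-continuous part and clip it to $[\frac12,\frac32]$. Clipping does not increase either distance, and on this interval $|a-b|\asymp|\sqrt a-\sqrt b|$. Conversely, clipping and normalizing any $g$ gives a PDF and increases $\|g-Tp\|_q$ by a factor of at most four.

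Let $\mathcal D_\ell$ be the partition of $D$ into dyadic cubes of side $2^{-\ell}$. We call $\ell$ their level.

**Definition 3 (Collision probability, collision functional).** *For a dyadic cube $Q$, let $\pi_Q=T1_Q$. We set*

$$\gamma_\ell=\sum_{Q\in\mathcal D_\ell}\|\pi_Q\|_2^2,\qquad \Phi_N(f)=\inf_{|\mathcal J|\le N}\Big\|\Big(\sum_{Q\notin\mathcal J}h_Q^{2s}\pi_Q^2\Big)^{1/2}\Big\|_q. \tag{1}$$

*Here $\mathcal J$ is a set of dyadic cubes, and the last sum runs over all levels.*

Thus $\pi_Q(y)$ is the probability that $X\in Q$ given the output $y$. The number $\gamma_\ell\le1$ is the probability that two inputs, drawn independently given their common output, share a cube of level $\ell$. Similarly, $\|(\sum_{Q\in\mathcal D_\ell}\pi_Q^2)^{1/2}\|_1=e^{-H/2}$, where $H$ is the order-two conditional Rényi entropy (Arimoto 1977) of the cube given the output.

At the first level with at least $2N$ cubes, at least half of the cubes lie outside $\mathcal J$. Since $\int\pi_Q\,d\nu=\lambda(Q)$, the Cauchy–Schwarz inequality gives

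$$\Phi_N(f)\ge cN^{-s/m-1/2}>0. \tag{2}$$

We now describe the method. Fix interpolation nodes in $(0,1)^m$ that are unisolvent for polynomials of degree at most $k$. Interpolating at a scaled copy of these nodes in each $Q\in\mathcal D_\ell$ gives a piecewise polynomial $I_\ell p$. Interpolation is bounded in the supremum norm and reproduces polynomials, so $|p-I_\ell p|\le C2^{-\ell s}$ for $p\in\mathcal P$. Hence the corrections

$$\Delta_Q=(I_{\ell+1}p-I_\ell p)1_Q\qquad(Q\in\mathcal D_\ell)$$

satisfy $|\Delta_Q|\le Ch_Q^s1_Q$. Each of them takes at most $C$ evaluations.

Choose a level $\Lambda$, probabilities $\theta_Q\in(0,1]$, and independent Bernoulli variables $\xi_Q$ with means $\theta_Q$. *Randomized PLT* returns $T\hat p$, where

$$\hat p=I_0p+\sum_{\ell<\Lambda}\ \sum_{Q\in\mathcal D_\ell}\frac{\xi_Q}{\theta_Q}\,\Delta_Q. \tag{3}$$

The method is linear in $p$ and non-adaptive. For a piecewise linear NN, each term can be pushed forward by Theorem 2 of Krapf et al. (2024). For Lipschitz PDFs, piecewise constant interpolation already satisfies the estimates above with $s=1$, so their piecewise constant formula suffices.

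**Lemma 1 (Error of randomized PLT).** *With sums over the cubes of level below $\Lambda$, the cost is at most $C(1+\sum_Q\theta_Q)$ and the error is at most*

$$C2^{-\Lambda s}+C\Big\|\Big(\sum_{Q:\ \theta_Q<1}h_Q^{2s}\pi_Q^2/\theta_Q\Big)^{1/2}\Big\|_q .$$

*Proof.* Only corrections with $\xi_Q=1$ are computed, which gives the cost. We have $\mathbb E\hat p=I_\Lambda p$ and $|T(p-I_\Lambda p)|\le C2^{-\Lambda s}$. Put $Z=T(\hat p-I_\Lambda p)$. By independence,

$$\mathbb EZ^2=\sum_Q(\theta_Q^{-1}-1)(T\Delta_Q)^2$$

pointwise. Positivity of $T$ gives $|T\Delta_Q|\le Ch_Q^s\pi_Q$. Finally, $\mathbb E\|Z\|_q\le\|(\mathbb EZ^2)^{1/2}\|_q$ by Jensen's inequality. □

**Theorem 1 (Upper bound for every NN).** *Let $s>m/2$. For every Borel map $f$ and every $N\ge1$, randomized PLT with suitable parameters has cost at most $CN$ and error at most $C\Phi_N(f)$.*

*Proof.* By Eq. 2, some $\mathcal J$ attains the infimum in Eq. 1 within a factor of two. Put $\theta_Q=1$ for $Q\in\mathcal J$. From a cube $Q\notin\mathcal J$, pass to successive parents until reaching either $D$ or a cube whose parent is in $\mathcal J$. Call this cube $Q^*$. If $j\ge0$ steps were needed, put

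$$\theta_Q=2^{-(s+m/2)j}.$$

No cube $Q^*$ lies in $\mathcal J$, and there are at most $1+2^mN$ of them. Each has $2^{mj}$ descendants at depth $j$. Therefore

$$\sum_Q\theta_Q\le N+(1+2^mN)\sum_{j\ge0}2^{-(s-m/2)j}\le CN.$$

For fixed $Q^*$ and $j$, the corresponding cubes $Q$ are disjoint subsets of $Q^*$. Hence $\sum\pi_Q^2\le(\sum\pi_Q)^2\le\pi_{Q^*}^2$, and

$$\sum_{Q\notin\mathcal J}\frac{h_Q^{2s}\pi_Q^2}{\theta_Q}\le\sum_{Q^*}h_{Q^*}^{2s}\pi_{Q^*}^2\sum_{j\ge0}2^{-(s-m/2)j}\le C\sum_{Q\notin\mathcal J}h_Q^{2s}\pi_Q^2 .$$

Neither bound depends on $\Lambda$. Choose $\Lambda$ with $2^{-\Lambda s}\le\Phi_N(f)$ and apply Lemma 1. □

For the Hellinger distance, the best $\mathcal J$ is explicit: it consists of the $N$ cubes with the largest scores $h_Q^{2s}\|\pi_Q\|_2^2$. Scores decrease from parent to child, so greedy refinement finds these cubes.

## Evaluation

Our evaluation is theoretical and compares randomized PLT with all methods admitted by Definition 2. We start with the converse of Theorem 1, which is proved in Appendix A.

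**Theorem 2 (Lower bound for every NN).** *Let $s>m/2$. For every Borel map $f$ and every $N\ge2$,*

$$\Phi_{CN\log N}(f)\le C\big(e_N(f)+N^{-s/m-1/2}\big).$$

Consequently, at cost $O(N\log N)$, randomized PLT has error $O(e_N(f)+N^{-s/m-1/2})$. It thus competes with every adaptive, nonlinear method designed for that particular NN. The additive term is Bakhvalov's error for a single integral. Some additive term is necessary, since a constant map has $e_N(f)=0$ while Eq. 2 still holds.

Next we turn to ReLU NNs, for which we no longer need $s>m/2$. A NN has at most $R$ linear regions if $D$ is a union of at most $R$ convex polytopes with disjoint interiors, on each of which the NN is affine. Weights are unrestricted. The next two theorems are proved in Appendices B and C.

**Theorem 3 (Optimal error in terms of network size).** *Let $1\le n<m$ and $s\ne n/2$. Let $\mathcal F$ be one of the following classes of ReLU NNs $D\to\mathbb R^n$:*

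*(a) all NNs with at most $R$ linear regions, in which case $\rho=R$;*

*(b) all NNs with $L$ hidden layers of width at most $W$, where $W\ge2m$, in which case $\rho=W^{L(m-n)}$.*

*Then, for all $N\ge1$,*

$$\sup_{f\in\mathcal F}e_N(f)\asymp N^{-s/m}\min\Big\{1,\frac{\rho}{N^{1-n/m}}\Big\}^{\min\{1/2,\,s/n\}}. \tag{4}$$

*In case (b), the constants also depend on $L$. Randomized PLT attains this order at cost $O(N)$. For $s=n/2$, the lower bound still holds, and the upper bound holds with an extra factor $\log(2N)$.*

**Theorem 4 (Rates for a fixed NN).** *Let $f$ be a ReLU NN that is not constant on $D$, and let $r$ be its largest rank on a linear region of positive volume. With constants depending on $f$, we have $e_N^{\det}(f)\asymp N^{-s/m}$. If $s\ne r/2$, then also*

$$e_N(f)\asymp N^{-\min\{(s+(m-r)/2)/m,\ s/r\}}.$$

Table 1 lists the regimes. A NN in class (b) has $O(W^{Lm})$ linear regions, but inserting this count into (a) would overestimate the error. The relevant count is the number of regions met by a flat of dimension $m-n$.

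| Network size | Deterministic | Randomized, $s>n/2$ | Randomized, $s<n/2$ |
|---|---|---|---|
| $\rho\le N^{1-n/m}$ | $N^{-s/m}$ | $\rho^{1/2}N^{-(s+(m-n)/2)/m}$ | $(\rho/N)^{s/n}$ |
| $\rho\ge N^{1-n/m}$ | $N^{-s/m}$ | $N^{-s/m}$ | $N^{-s/m}$ |

Table 1: Order of the optimal worst-case error for the classes of Theorem 3

The PDFs used for the lower bounds in Theorems 3 and 4 have bounded classical $C^s$ norm. For integer $s$, these lower bounds therefore also apply to the Sobolev class $W^{s,2}$ used by Krapf et al.

Finally, the condition $s>m/2$ in Theorem 1 cannot be relaxed much. Let $f$ be the projection onto $m-1\ge1$ coordinates. Taking $\mathcal J$ to consist of the coarsest levels, Lemma 4 gives $\Phi_N(f)\le CN^{-(s+1/2)/m}$. For $s<(m-1)/2$, this is of smaller order than $e_N(f)\asymp N^{-s/(m-1)}$.

## Discussion and Conclusion

The order $N^{-s/m}$ in the analysis of PLT is the limit for deterministic methods. Randomization goes further to the extent that the NN merges different grid cells. For $s>m/2$, the collision functional measures this gain for each individual NN. For ReLU NNs, Eq. 4 gives the gain that network size alone can guarantee.

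Several limitations remain. We count evaluations of the PDF. The lower bounds therefore hold against unlimited computation, but the upper bounds do not bound the time needed to find linear regions or to compute the functions $\pi_Q$. We have not tracked how the constants grow with $m$. Theorem 2 loses a logarithm in the cost, Theorem 3 leaves a logarithmic gap at $s=n/2$, and we give no uniform characterization of individual NNs for $s\le m/2$. We have not tested the method experimentally.

## Appendix

### Appendix A: Lower Bound for Arbitrary Networks

We first give two tools for constructing PDFs that are hard to distinguish. Then we prove Theorem 2.

Call a smooth function $v$ on $\mathbb R^m$ an *$h$-block* if $|v|\le h^s$ and all its partial derivatives of order $k+1$ are bounded by $h^{s-k-1}$.

**Lemma 2 (Smoothness of blocks).** *If $v$ is an $h$-block, or a finite sum of $2^{-\ell}$-blocks with distinct levels $\ell$, then $[v]_s\le C$.*

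*Proof.* On a cube of side $H$, either zero or the Taylor polynomial approximates an $h$-block within $C\min\{h^s,h^{s-k-1}H^{k+1}\}\le CH^s$. Since $0<s<k+1$, the sum of these minima over dyadic $h$ consists of two geometric series and is also at most $CH^s$. □

**Lemma 3 (Random signs).** *Let $u_1,\dots,u_M$ be functions such that $p_\varepsilon=1+\sum_j\varepsilon_ju_j\in\mathcal P$ for all $\varepsilon\in\{\pm1\}^M$. For a finite set $S\subset D$, let $J(S)$ be the set of indices $j$ for which $u_j$ vanishes on $S$. Then*

$$e_N(f)\ge c\inf_{|S|\le2N}\Big\|\Big(\sum_{j\in J(S)}(Tu_j)^2\Big)^{1/2}\Big\|_q,\qquad e_N^{\det}(f)\ge\inf_{|S|\le N}\Big\|\sum_{j\in J(S)}Tu_j\Big\|_q .$$

*Proof.* Run a method of cost at most $N$ on $p_\varepsilon$, with $\varepsilon$ uniform. By Markov's inequality, it makes at most $2N$ evaluations with probability at least $1/2$.

Fix its internal randomness, and suppose that the run on $\varepsilon$ evaluates at the set $S$. By induction on the evaluations, changing signs in $J(S)$ leaves the entire run unchanged. Hence the sign vectors with at most $2N$ evaluations split into classes. On each class, the set $S$, the output $g$, and the signs outside $J(S)$ are fixed, while the signs in $J(S)$ are independent and uniform.

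On such a class, $Tp_\varepsilon-g=g_0+Z$, where $g_0$ is fixed and $Z=\sum_{j\in J(S)}\varepsilon_jTu_j$. Symmetry of $Z$, convexity of the norm, and Khintchine's inequality give

$$\mathbb E\|g_0+Z\|_q\ge\mathbb E\|Z\|_q\ge\big\|\mathbb E|Z|\big\|_q\ge c\Big\|\Big(\sum_{j\in J(S)}(Tu_j)^2\Big)^{1/2}\Big\|_q .$$

Averaging over the classes and the internal randomness proves the first claim.

For the second claim, let $S$ be the set used on $p=1$. Both PDFs $1\pm\sum_{j\in J(S)}u_j$ lie in $\mathcal P$ by convexity, and they produce the same output. The triangle inequality finishes the proof. □

For an arbitrary $f$, we need bumps on many levels at once, because the relevant scale may vary across $D$. The bumps should also be non-negative, since $T$ may annihilate an oscillating bump. However, a perturbation of a PDF must have integral zero. We reconcile these requirements by subtracting a shifted copy of each bump, using one shift that causes little cancellation overall.

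*Proof of Theorem 2.* Put $\ell_0=\lceil(\log_2N)/m\rceil$, and let $\mathcal W$ be the set of dyadic cubes with level $\ell_0\le\ell<2\ell_0$.

*Step 1: The perturbations.* Fix a smooth $\psi$ with $1_{[0,1]^m}\le\psi\le1_{(-1,2)^m}$. For a cube $Q$ with lower corner $x_Q$, define the periodic function

$$\psi_Q(x)=\sum_{z\in\mathbb Z^m}\psi\big((x+z-x_Q)/h_Q\big).$$

Then $\psi_Q\ge1_Q$ and $\int_D\psi_Q\le(3h_Q)^m$. For each point and each level, at most $3^m$ pairs $(Q,z)$ contribute a non-zero term. For a shift $t\in D$, put

$$u_Q=\eta h_Q^s\big(\psi_Q-\psi_Q(\cdot+t)\big)\qquad(Q\in\mathcal W).$$

By periodicity, $\int_Du_Q=0$. Any signed sum of the $u_Q$ of level $\ell$ is $C\eta$ times a $2^{-\ell}$-block. By Lemma 2 and the convergence of $\sum_\ell2^{-\ell s}$, a small constant $\eta=\eta(m,s)$ makes Lemma 3 applicable for every $t$.

*Step 2: The shift.* Write $a_Q=T\psi_Q\ge\pi_Q$ and $b_Q=T(\psi_Q(\cdot+t))\ge0$. By the definition of $T$,

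$$\int a_Qb_Q\,d\nu=\int_Da_Q(f(x))\,\psi_Q(x+t)\,dx .$$

The average of this expression over $t\in D$ is $(\int_D\psi_Q)^2\le9^mh_Q^{2m}$. Hence we can fix $t$ such that

$$\int\sum_{Q\in\mathcal W}h_Q^{2s}a_Qb_Q\,d\nu\le9^m\sum_{\ell\ge\ell_0}2^{-\ell(2s+m)}\le CN^{-2s/m-1}. \tag{5}$$

This choice does not depend on the evaluation points.

*Step 3: Comparison with $\Phi$.* Let $|S|\le2N$. Let $\mathcal J$ consist of all cubes of level below $\ell_0$, together with all $Q\in\mathcal W$ for which $u_Q$ does not vanish on $S$. Then

$$|\mathcal J|\le2N+4\cdot3^mN\ell_0\le CN\log N.$$

For $Q\in\mathcal W\setminus\mathcal J=J(S)$, we use

$$\pi_Q^2\le a_Q^2\le(a_Q-b_Q)^2+2a_Qb_Q.$$

For each level $\ell\ge2\ell_0$, we use $\sum_{Q\in\mathcal D_\ell}\pi_Q^2\le1$. This gives, $\nu$-almost everywhere,

$$\sum_{Q\notin\mathcal J}h_Q^{2s}\pi_Q^2\le\eta^{-2}\sum_{Q\in J(S)}(Tu_Q)^2+2\sum_{Q\in\mathcal W}h_Q^{2s}a_Qb_Q+CN^{-4s/m}.$$

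Since $s>m/2$, the last term is at most $CN^{-2s/m-1}$. Take square roots and norms, and apply Eq. 5 together with $\|\cdot\|_q\le\|\cdot\|_2$. We obtain

$$\Phi_{CN\log N}(f)\le\eta^{-1}\Big\|\Big(\sum_{Q\in J(S)}(Tu_Q)^2\Big)^{1/2}\Big\|_q+CN^{-s/m-1/2}.$$

Taking the infimum over $S$ and applying Lemma 3 proves the theorem. □

### Appendix B: Collision Probabilities of ReLU Networks

In this section, we bound $\gamma_\ell$ by the geometry of the linear regions (Lemma 4) and convert this bound into an error rate (Lemma 5). No condition number of the weights enters.

**Lemma 4 (Collision bounds).** *Let $f$ be a ReLU NN and $h=2^{-\ell}$.*

*(a) If $f$ has at most $R$ linear regions, and rank at most $r\le m$ on those of positive volume, then $\gamma_\ell\le CRh^{m-r}$.*

*(b) If $f$ has $n<m$ outputs and $L$ hidden layers of width at most $W$, then $\gamma_\ell\le C(W^Lh)^{m-n}$, where $C$ also depends on $L$.*

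*Proof.* Partition $D$, up to a null set, into finitely many convex sets $A$ of positive volume on which $f$ is affine. Let $r_A$ be the rank of $f$ on $A$, and let $P_A$ be the orthogonal projection onto the orthogonal complement of the kernel of its linear part. Put $v(A)=\operatorname{vol}_{r_A}(P_AA)$, where a point has zero-dimensional volume one.

Let $A(X)$ be the set containing $X$. Conditioning on more information can only increase the second moment of a conditional probability. Therefore

$$\gamma_\ell\le\mathbb E\sum_{Q\in\mathcal D_\ell}\mathbb P\big(X\in Q\mid A(X),f(X)\big)^2\le\mathbb E\max_{Q\in\mathcal D_\ell}\mathbb P\big(X\in Q\mid A(X),f(X)\big).$$

On $A$, the values $f(X)$ and $z=P_AX$ determine each other. Given these values, $X$ is uniform on the fiber $F_z=A\cap P_A^{-1}(z)$. A cube occupies at most $(\sqrt m\,h)^{m-r_A}$ of the $(m-r_A)$-dimensional volume of this fiber. So the last maximum is at most $(\sqrt m\,h)^{m-r_A}/\operatorname{vol}(F_z)$. On the event $X\in A$, the variable $z$ has density $\operatorname{vol}(F_z)$, which cancels the denominator. Thus

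$$\gamma_\ell\le C\sum_Ah^{m-r_A}v(A). \tag{6}$$

Since $v(A)\le C$, this proves (a).

For (b), let the sets $A$ be the activation regions. These are obtained by specifying which pre-activations are positive, and they are convex and disjoint. Write $r=r_A$, and let $A_I$ be the projection of $A$ onto the coordinates in $I\subset\{1,\dots,m\}$. We claim that

$$v(A)\le2^rr!\sum_{|I|=r}\operatorname{vol}_r(A_I). \tag{7}$$

This is trivial for $r=0$. For $r\ge1$, we may replace $A$ by its closure, which changes none of these volumes. Choose a simplex $\Gamma\subset P_AA$ of maximal volume, with vertices $y_0,\dots,y_r$. Every point of $P_AA$ has the form $y_0+\sum_it_i(y_i-y_0)$ with $|t_i|\le1$, since otherwise it could replace $y_i$ and enlarge the simplex. Hence $v(A)\le2^rr!\operatorname{vol}_r(\Gamma)$.

Lifting the vertices to $A$ gives a simplex in $A$ of at least the same $r$-volume. By the Cauchy–Binet formula, its volume is at most the sum of the volumes of its coordinate projections. This proves Eq. 7.

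On a flat of dimension $j$, any $W$ affine functions produce at most $\sum_{i\le j}\binom Wi\le(W+1)^j$ positivity patterns. Applying this standard bound layer by layer (cf. Raghu et al. 2017), the flat meets at most $(W+1)^{Lj}$ activation regions. For $|I|=r$, it follows that

$$\sum_A\operatorname{vol}_r(A_I)=\int_{[0,1]^r}\#\{A:\ A\text{ meets }\{x_I=z\}\}\,dz\le(W+1)^{L(m-r)}.$$

Together with Eqs. 6 and 7, this yields $\gamma_\ell\le C\sum_{r=0}^n(W^Lh)^{m-r}$. This proves (b) if $W^Lh\le1$. Otherwise, (b) follows from $\gamma_\ell\le1$. □

For $1\le r\le m$ and $K\ge1$, define

$$\mathcal E_r(N,K)=N^{-s/m}\min\{1,\ K^{m-r}/N^{1-r/m}\}^{\min\{1/2,\,s/r\}}.$$

If $K^m\le N$, then $\mathcal E_r(N,K)$ is the larger of the two numbers

$$K^{-s}(K^m/N)^{(s+(m-r)/2)/m}\qquad\text{and}\qquad K^{-s}(K^m/N)^{s/r}. \tag{8}$$

**Lemma 5 (From collisions to rates).** *Suppose that $\gamma_\ell\le C_0(K2^{-\ell})^{m-r}$ for all $\ell$. If $s\neq r/2$, then $e_N(f)\le C\mathcal E_r(N,K)$, where $C$ also depends on $C_0$. If $s=r/2$, this holds with an extra factor $\log(2N)$.*

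*Proof.* It suffices to achieve the bound at cost $CN$. Indeed, rescaling $N$ by a constant changes $\mathcal E_r$ by at most a constant factor, and for bounded $N$ the output $g=1$ suffices.

Put $\ell_0=\lceil(\log_2N)/m\rceil$. If $K^m>N$, return $TI_{\ell_0}p$, which has error at most $CN^{-s/m}$. Otherwise, put

$$\Lambda=\Big\lceil\tfrac1r\log_2(N/K^{m-r})\Big\rceil\ge\ell_0,\qquad w_\ell=K^{(m-r)/2}2^{\ell(r/2-s)},\qquad w=\sum_{\ell=\ell_0}^{\Lambda}w_\ell .$$

Take $\theta_Q=1$ below level $\ell_0$. At each level $\ell_0\le\ell<\Lambda$, take $\theta_Q=2^{-\ell m}Nw_\ell/w\le1$. The cost is at most $CN$, and

$$\sum_{\ell_0\le\ell<\Lambda}\ \sum_{Q\in\mathcal D_\ell}\frac{h_Q^{2s}\|\pi_Q\|_2^2}{\theta_Q}\le C_0\sum_{\ell_0\le\ell<\Lambda}\frac{w_\ell^2\,w}{Nw_\ell}\le\frac{C_0w^2}{N}.$$

By Lemma 1, the error is at most $C(2^{-\Lambda s}+N^{-1/2}w)$.

Now $N^{-1/2}w_{\ell_0}$ has the order of the first number in Eq. 8. Both $N^{-1/2}w_\Lambda$ and $2^{-\Lambda s}$ have the order of the second. If $s\ne r/2$, the geometric sum $w$ is at most $C(w_{\ell_0}+w_\Lambda)$. If $s=r/2$, it has at most $C\log(2N)$ equal terms. □

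### Appendix C: Networks That Are Hard to Propagate Through

A NN is hard if its output reveals $r$ input coordinates exactly and the others to precision $1/K$. We first prove this (Lemma 6) and then construct such NNs of small size (Example 1).

**Lemma 6 (Separated boxes).** *Let $1\le r\le m$, $d=m-r$, $0<\delta\le1$, and let $K\ge1$ be an integer. In some orthonormal coordinates $(a,b)\in\mathbb R^r\times\mathbb R^d$, suppose that $D$ contains $K^d$ disjoint boxes $U\times V_i$, where $U$ is a cube of side $\delta$ and each $V_i$ is a cube of side $\delta/K$. Suppose that $f(a,b)=g_i(a)$ on $U\times V_i$, where the $g_i$ are injective affine maps with disjoint images $g_i(U)$. Then, for $N\ge K^m$,*

$$e_N(f)\ge c\,\mathcal E_r(N,K),\qquad e_N^{\det}(f)\ge cN^{-s/m},$$

*where $c$ also depends on $\delta$.*

*Proof.* It suffices to treat $q=1$. Choose integers $1\le G\le M$ such that $M'=K^mM^rG^d\ge4N$. Divide $U$ into cubes of side $h=\delta/(KM)$. Divide each $V_i$ into $G^d$ cubes of side $\delta/(KG)\ge h$. This yields $M'$ product cells, each of volume $\delta^m/M'$.

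Fix a non-zero smooth $\varphi$ with compact support in $(0,1)^r$ and integral zero. Fix a non-zero smooth $\chi\ge0$ with compact support in $(0,1)^d$, and take $\chi=1$ if $d=0$. For each cell, let $u_j$ be $\eta h^s$ times the copy of $\varphi(a)\chi(b)$ rescaled to that cell. The supports are disjoint, so every signed sum is $C\eta$ times an $h$-block. It also has integral zero. Hence Lemma 3 applies for a small constant $\eta$.

Call the product of one subcube of $U$ with one $V_i$ a *column*. The $G^d$ functions in a column have the same image under $T$. By injectivity of $g_i$, this image has norm $c_1h^s/M'$, where $c_1=c_1(m,s,\delta)>0$. Images from different columns have disjoint supports.

Let $|S|\le2N$, and let $n_\tau\le G^d$ be the number of functions in column $\tau$ that vanish on $S$. Then $\sum_\tau n_\tau\ge M'/2$. Therefore

$$\Big\|\Big(\sum_{j\in J(S)}(Tu_j)^2\Big)^{1/2}\Big\|_1=\frac{c_1h^s}{M'}\sum_\tau\sqrt{n_\tau}\ge\frac{c_1}{2}h^sG^{-d/2},$$

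$$\Big\|\sum_{j\in J(S)}Tu_j\Big\|_1=\frac{c_1h^s}{M'}\sum_\tau n_\tau\ge\frac{c_1}{2}h^s .$$

We apply Lemma 3 with two choices. The choice $G=M=\lceil(4N/K^m)^{1/m}\rceil$ gives the first number in Eq. 8, as well as the deterministic bound. The choice $G=1$, $M=\lceil(4N/K^m)^{1/r}\rceil$ gives the second number. □

The next construction uses digit extraction, a standard device for ReLU NNs (cf. Bartlett et al. 2019).

**Example 1 (Staircase NN).** Let $B,L\ge1$ be integers, $K=B^L$, and $d=m-n\ge1$. Define

$$\sigma(t)=2K\sum_{j=1}^{B-1}\Big[\big(t-j+\tfrac1{2K}\big)_+-(t-j)_+\Big].$$

Then $\sigma(t)=\lfloor t\rfloor$ whenever $t\in[0,B)$ has fractional part at most $1-\frac1{2K}$. For $x\in[0,1]$, put

$$z_0=x,\qquad z_i=B(z_{i-1})_+-\sigma(Bz_{i-1}),\qquad \kappa(x)=Kx-z_L .$$

Suppose that $x=(j+\tau)/K$ with $j\in\{0,\dots,K-1\}$ and $0\le\tau\le\frac12$. For $0\le i\le L$, the fractional part of $B^ix$ is

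$$\frac{(j\bmod B^{L-i})+\tau}{B^{L-i}}\le1-\frac1{2K}.$$

By induction, $z_i$ equals this fractional part. Hence $z_L=\tau$ and $\kappa(x)=j$.

With $\mathbf e_1$ the first unit vector of $\mathbb R^n$, define

$$f(a,b)=a+\mathbf e_1\sum_{i=1}^dK^{i-1}\kappa(b_i),\qquad(a,b)\in[0,1]^n\times[0,1]^d .$$

Take $U=[0,\frac12]^n$, and let the $V_i$ be the $K^d$ products of intervals $[j/K,(j+\frac12)/K]$. On these boxes, $f$ translates $a$ by distinct integer multiples of $\mathbf e_1$. Thus Lemma 6 applies with $r=n$ and $\delta=\frac12$.

The NN has $L$ hidden layers. For each coordinate of $b$, a layer uses $2(B-1)$ neurons for $\sigma$, one for $(z_{i-1})_+$, and one to carry the coordinate itself. Another $n$ neurons carry $a$. The width is therefore at most $2Bm$. For $L=1$, we have $\kappa(x)=\sigma(Bx)$, so $f$ has at most $(2B-1)^d$ linear regions.

*Proof of Theorem 3.* The right-hand side of Eq. 4 equals $\mathcal E_n(N,\rho^{1/(m-n)})$. The upper bounds follow from Lemmas 4 and 5.

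For the lower bounds, put $K_0=\min\{\rho^{1/(m-n)},N^{1/m}\}\ge1$ and use Example 1. In case (a), take $L=1$ and $B=\lfloor(K_0+1)/2\rfloor$. Then $(2B-1)^{m-n}\le R$ and $K_0/3\le B\le K_0$. In case (b), take $B=\lfloor\min\{W/(2m),N^{1/(mL)}\}\rfloor\ge1$. Then the width is at most $W$, and $(4m)^{-L}K_0\le B^L\le K_0$.

In both cases, $f\in\mathcal F$ and $K=B^L$ satisfies $K\asymp K_0$ and $K^m\le N$. Lemma 6 gives

$$e_N(f)\ge c\,\mathcal E_n(N,K_0)=c\,\mathcal E_n(N,\rho^{1/(m-n)}).\qquad\square$$

*Proof of Theorem 4.* Since $f$ is continuous and non-constant, $r\ge1$. A region of rank $r$ and positive volume contains a small cube aligned with the kernel of the linear part and its orthogonal complement. Lemma 6 with $K=1$ gives both lower bounds. Plain interpolation gives the deterministic upper bound. Lemma 4(a) and Lemma 5, with $K=1$ and $C_0$ depending on $f$, give the randomized upper bound. □
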